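\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath,a4wide}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharing the energy cost of a speed scaling machine:\\ strategyproof mechanisms with vanishing overcharge and welfare loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A speed scaling machine is shared by $n$ users with public workloads and private linear delay penalties. The known strategyproof mechanism fixes the job order in advance, so its social cost can be $n$ times the optimum, and it overcharges the energy by a constant factor. We remove both losses, assuming that all users participate and that the regulator may pay some users and hold a result until its announced time. For fixed $\eps>0$ and large $n$, a deterministic strategyproof mechanism running in polynomial time has social cost within $1+\eps+o(n^{-1/2})$ of the optimum and overcharges by a factor $1+O(1/n)$. A randomized one, which uses exact optimal schedules, balances the budget exactly and has expected ratio $1+O(1/n)$. No budget-balanced mechanism that is strategyproof in expectation improves on the order $1/n$.
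\end{abstract}

\section{Introduction}

A processor saves energy by slowing down, and its users pay for the saving by waiting longer. When the processor is shared, the right speed and the right job order depend on how much each user minds waiting, which only that user knows. The operator of the machine, called the \emph{regulator}, must therefore divide the energy bill so that users reveal this information. Ideally the resulting schedule is optimal and the charges add up to the bill.

V\'asquez~\cite{V} introduced this game. For users with linear delay penalties, called type B there, he reduced the optimization problem to a sequencing problem and proposed a cost sharing mechanism. His argument for its strategyproofness is a first order condition in which the job order stays fixed. D\"urr, Je\.z and V\'asquez~\cite{DJV} obtained what is, to our knowledge, the best mechanism to date. It chooses the order independently of the reports, it is strategyproof, and it charges between $1$ and $\alpha+1$ times the energy, where $\alpha$ is the exponent of the power function. A fixed order can cost $n$ times the optimum: take equal workloads, and let only the last user be in a hurry. Their paper closes with two open problems, namely to compete with the best order and to return the overcharge to the users.

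We solve both problems at once, in the model of~\cite{V}, for every fixed $\alpha>1$.
\begin{itemize}
\item For fixed $\eps>0$ and large $n$, a deterministic polynomial time mechanism is strategyproof, has social cost at most $1+\eps+o(n^{-1/2})$ times the optimum, and charges between $1$ and $1+O(1/n)$ times the energy (Theorem~\ref{thm:det}).
\item A randomized mechanism is strategyproof and exactly budget-balanced for every outcome of its coins, and its expected social cost is $1+O(1/n)$ times the optimum (Theorem~\ref{thm:rand}). It needs exact optimal schedules, and we do not claim that it runs in polynomial time.
\item The order $1/n$ is best possible for budget-balanced mechanisms, even if they are only strategyproof in expectation (Theorem~\ref{thm:lower}).
\end{itemize}
Our mechanisms differ from that of~\cite{DJV} in two further ways. They may announce a completion time later than the actual one, which the model of~\cite{V} permits. They may also give some users a negative charge. Theorem~\ref{thm:neg} shows that the latter cannot be avoided.

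\section{General Model}

Fix $\alpha>1$ and put
\[
\beta=1-\frac1\alpha,\qquad \gamma=\frac1{1+\beta}\in\Big(\frac12,1\Big),\qquad \kappa=\alpha(\alpha-1)^{-\beta}.
\]
Constants in $O(\cdot)$ depend on $\alpha$ only, unless a subscript says otherwise.

Each user $i\in N=\{1,\dots,n\}$ has a job with public workload $w_i>0$, available at time $0$. A \emph{schedule} for a set $S\subseteq N$ consists of a speed function $s\ge0$ and announced completion times $(t_i)_{i\in S}$ such that
\begin{equation}\label{eq:feas}
\int_0^t s\ \ge \sum_{i\in S:\ t_i\le t}w_i\qquad\text{for all }t\ge0 .
\end{equation}
The jobs are executed without preemption in the order of the $t_i$, with ties broken by index. By~\eqref{eq:feas}, job $i$ is finished by time $t_i$, when its result is handed over. The energy is $E(s)=\int_0^\infty s^\alpha$. Two schedules for disjoint sets can be \emph{merged} by adding their speed functions and keeping all announced times.

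\subsection{Users}

User $i$ has a private penalty $p_i>0$. If he is charged $C_i$, his welfare is $U_i-p_it_i-C_i$. As in~\cite{V}, the constants $U_i$ are assumed large enough for everyone to participate. So user $i$ minimizes $p_it_i+C_i$, and the regulator wants to minimize the \emph{social cost}
\[
\sum_i p_it_i+E(s).
\]
We write $\OPT(S)$ for the least social cost of a schedule for $S$, and $\OPT=\OPT(N)$. We also write $p(S)$ and $w(S)$ for sums over $S$.

\subsection{Desirable properties of cost sharing mechanisms}

A mechanism maps the reported penalties to a schedule for $N$ and to real charges $C_i$. It is
\begin{enumerate}
\item \emph{strategyproof} if reporting $p_i$ minimizes the cost of user $i$, whatever the others report;
\item \emph{$B$-budget-balanced} if always $E(s)\le\sum_iC_i\le B\,E(s)$, and \emph{budget-balanced} if $B=1$;
\item \emph{$A$-efficient} if under true reports its social cost is always at most $A\cdot\OPT$.
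\end{enumerate}
A randomized mechanism has one of these properties \emph{in expectation} if the property holds for the expected values, at every profile. Expectations and probabilities are assumed finite and measurable in the reports. Since optimal speeds are irrational, running times count arithmetic operations, comparisons and powers of real numbers at unit cost.

\section{Optimization problem}

For an order $\pi$ of a set of jobs, let $P_j$ be the total penalty of job $j$ and the jobs after it. We call $P_j$ the \emph{suffix sum} of $j$. Our starting point is the following known formula.

\begin{lemma}[\cite{V,DJV}; see also \cite{MV}]\label{lem:formula}
The least social cost of a schedule with order $\pi$ is $F_\pi(p)=\kappa\sum_jw_jP_j^\beta$. It is attained by running each job $j$ at speed $(P_j/(\alpha-1))^{1/\alpha}$. This schedule has energy $F_\pi(p)/\alpha$ and completion times $t_i=\partial F_\pi/\partial p_i$.
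\end{lemma}

Optimal schedules are always taken in this form. We first compare the optima of different sets of jobs.

\begin{lemma}\label{lem:add}
For disjoint sets $A$ and $B$,
\[
\OPT(A)+\OPT(B)\le\OPT(A\cup B),\qquad \OPT(A\cup B)^\gamma\le\OPT(A)^\gamma+\OPT(B)^\gamma .
\]
\end{lemma}

\begin{proof}
Restricting an order to $A$ or to $B$ does not increase any suffix sum. This gives the first inequality.

For the second, assume both sets are nonempty and let $0<\lambda<1$. Stretching time by a factor $\rho$ multiplies completion times by $\rho$ and energy by $\rho^{1-\alpha}$. Stretch optimal schedules for $A$ and $B$ by $\lambda^{-\beta}$ and $(1-\lambda)^{-\beta}$ respectively, and merge them. Since $(x+y)^\alpha\le\lambda^{1-\alpha}x^\alpha+(1-\lambda)^{1-\alpha}y^\alpha$, the social cost is at most $\lambda^{-\beta}\OPT(A)+(1-\lambda)^{-\beta}\OPT(B)$. Now take $\lambda=\OPT(A)^\gamma/(\OPT(A)^\gamma+\OPT(B)^\gamma)$.
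\end{proof}

Removing one job may change the optimal order of the others. The next lemma shows that the optimal speed functions of all subsets nevertheless lie under a single curve of small energy.

\begin{lemma}\label{lem:env}
For each $S\subseteq N$ let $s_S$ be the speed function of an optimal schedule for $S$, and let $\bar s=\max_Ss_S$. Then $E(\bar s)=O(\OPT)$.
\end{lemma}

\begin{proof}
Let $H_S(r)$ be the total workload of the jobs whose suffix sum exceeds $r$ in the order chosen for $S$. Then $\OPT(S)=\kappa\int_0^\infty H_S(r)\dd(r^\beta)$. Put $H=\max_SH_S$ and $I=\int_0^\infty H(r)\dd(r^\beta)$, which is finite.

Fix $S$, $r>0$ and $0<\delta\le1/4$. Let $B$ be the set of jobs of $S$ whose suffix sum exceeds $r$ in the order for $S$ and is at most $\delta r$ in the order for $N$. Then $p(B)\le\delta r$ and $H_S(r)\le H_N(\delta r)+w(B)$.

In the order for $S$, the jobs with suffix sum at most $r/2$ form a final segment, possibly empty. Move the jobs of $B$ to just before this segment. Their suffix sums drop to at most $3r/4$, and those in the segment do not change. Every other suffix sum exceeds $r/2$ and grows by at most $\delta r$. The order was optimal, so
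\[
w(B)\,r^\beta\big(1-(3/4)^\beta\big)\le H_S(r/2)\,\beta(r/2)^{\beta-1}\delta r .
\]
Hence $H(r)\le H_N(\delta r)+c\,\delta H(r/2)$, where $c$ depends only on $\alpha$. Integration gives $I\le\delta^{-\beta}\OPT/\kappa+2^\beta c\,\delta I$. A small constant $\delta$ now yields $I=O(\OPT)$.

By Lemma~\ref{lem:formula}, the times at which $(\alpha-1)s_S^\alpha>r$ form an initial interval of length at most $H(r)((\alpha-1)/r)^{1/\alpha}$. The same is therefore true of $\bar s$. Integrating this length over $r$ gives $(\alpha-1)E(\bar s)\le(\alpha-1)^{1/\alpha}I/\beta$.
\end{proof}

Megow and Verschae~\cite{MV} gave a polynomial time approximation scheme for the social cost. An approximation guarantee alone does not give strategyproofness. We need an algorithm that is \emph{maximal in range}~\cite{NR}, meaning that it optimizes exactly over a set of schedules chosen without looking at the penalties. We build one, using a counting argument in the style of Chekuri and Khanna~\cite{CK}.

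\begin{theorem}\label{thm:range}
Fix $0<\eps\le1$. For every $S\subseteq N$ there is a set $\mathcal R(S)$ of schedules for $S$, independent of the penalties, with the following property. Given any penalties, a schedule of least social cost in $\mathcal R(S)$ can be found in polynomial time. Its cost $V(S)$ is at most $(1+\eps)\OPT(S)$, and its energy is $V(S)/\alpha$.
\end{theorem}

\begin{proof}
Let $\delta=\eps/3$ and round the workloads up to powers of $1+\delta$. Jobs with the same rounded workload form a class; class $c$ has $n_c$ jobs of size $z_c$. The \emph{count vector} $v$ of a subset of $S$ lists its number of jobs in each class, and its load is $W(v)=\sum_cv_cz_c$. Choose an integer $d=O_\eps(\log n)$ with $d\ge2+\log_{1+\delta}(2dn/\delta)$.

\emph{Rounding count vectors.} For $v\ne0$, let $g$ be the largest integral power of two not exceeding $\delta W(v)/d$. Thus $W(v)<2dg/\delta$. Call class $c$ small if $z_c\le g/n$, large if $z_c\ge2dg/\delta$, and medium otherwise. There are at most $d-1$ medium classes, and $v_c=0$ for large ones. Define $r(0)=0$ and
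\[
r(v)_c=\begin{cases}n_c&\text{if $c$ is small,}\\ \min\{n_c,\lfloor ga_c/z_c\rfloor\},\ \text{ where }a_c=\lceil v_cz_c/g\rceil,&\text{otherwise.}\end{cases}
\]
Then $r(v)\ge v$. The small classes together gain at most $g$ in load, and so does each medium class. Hence $W(r(v))\le W(v)+dg\le(1+\delta)W(v)$. The map $r$ is also monotone. Indeed, if $0\neq v\le v'$, then $g'$ is a multiple of $g$, so small classes remain small and $ga_c\le g'a'_c$ for the classes that are not small for $v'$.

The vector $r(v)$ is determined by $g$ and the integers $a_c$ of the medium classes. There are $O(n\log n)$ possible values of $g$, because $W(v)\in[z_c,nz_c]$ for some $c$. The integers $a_c$ sum to at most $2d/\delta+d$, which leaves at most $2^{2d/\delta+2d}=n^{O_\eps(1)}$ choices. We can therefore list, in polynomial time and from the workloads alone, a set $\mathcal V$ of count vectors containing the image of $r$.

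\emph{The range.} Take any chain $\emptyset=A_0\subsetneq\dots\subsetneq A_L=S$ whose count vectors $v^0,\dots,v^L$ lie in $\mathcal V$. Treat each batch $A_l\setminus A_{l-1}$ as a single job of workload $W(v^l)-W(v^{l-1})$. Run the batches in turn at arbitrary positive constant speeds, and announce each job at the end of its batch. These schedules form $\mathcal R(S)$. By Lemma~\ref{lem:formula}, the best speeds for a chain give the cost
\begin{equation}\label{eq:chain}
\kappa\sum_l\big(W(v^l)-W(v^{l-1})\big)\,p(S\setminus A_{l-1})^\beta ,
\end{equation}
of which a fraction $1/\alpha$ is energy. For given count vectors, all terms are minimized simultaneously by taking the jobs of each class in order of non-increasing penalty. So the minimum over $\mathcal R(S)$ is a shortest path in an acyclic graph on $\mathcal V$.

\emph{The ratio.} Let $u^0,\dots,u^{|S|}$ be the count vectors of the prefixes of an optimal order, and let $R_l$ be the total penalty outside the $l$-th prefix. Use the chain of vectors $r(u^l)$, with the highest penalties first in each class. Repeated vectors contribute nothing and are dropped. Then~\eqref{eq:chain} is at most
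\[
\kappa\sum_l\big(W(r(u^l))-W(r(u^{l-1}))\big)R_{l-1}^\beta=\kappa\sum_lW(r(u^l))\big(R_{l-1}^\beta-R_l^\beta\big).
\]
Each $W(r(u^l))$ is at most $(1+\delta)^2\le1+\eps$ times the true workload of the $l$-th prefix. With the true workloads in its place, the last expression equals $\OPT(S)$.
\end{proof}

\section{Mechanism design problem}

When we define a mechanism, $p$ denotes the reported penalties. Ties between schedules for a set $S$ are broken by a fixed rule that uses only the reports in $S$.

\subsection{A deterministic mechanism}

Clarke's charges~\cite{Clarke} make the algorithm of Theorem~\ref{thm:range} strategyproof, but they do not add up to the energy. A classical remedy is to ignore one user and let him absorb the difference~\cite{GL,Faltings}. Here any user may be responsible for almost all the cost, so a deterministic choice has to depend on the reports. Such choices are easily manipulated~\cite{NS}. We set aside a whole pool of users, selected by a rule simple enough that its effect on the budget can be cancelled almost exactly. Rebates with exponentially small error are known for identical objects from Guo and Conitzer~\cite{GC} and Moulin~\cite{Moulin}, and Guo~\cite{Guo} recently obtained vanishing error for a public project.

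Let $k$ be an integer with $3\log_2n\le k\le n^{1/3}$. Before seeing the reports, split $N$ into $m=\lfloor n/k\rfloor$ \emph{pools} $K_1,\dots,K_m$, each of size between $k$ and $2k$. The \emph{score} of user $i$ is $\sigma_i=\OPT(\{i\})=\kappa w_ip_i^\beta$, and the score of a pool is the largest score of its members. Pools are ranked by score, with ties broken by index.

\begin{lemma}\label{lem:rebate}
Let $\mathcal A$ be a fixed family of at least two pools, and let $a^*$ be the lowest pool in $\mathcal A$. For $a\in\mathcal A$, let $\phi_a$ be a function of the reports outside $K_a$. There are functions $h_i$, each independent of $p_i$ and computable in polynomial time from the scores and the values $\phi_a$, such that
\[
\Big|\phi_{a^*}-\sum_ih_i\Big|\le2^{-k}\sum_{a\in\mathcal A}|\phi_a| .
\]
\end{lemma}

\begin{proof}
For $a\in\mathcal A$ and $i\in K_a$, let $x_i=1$ if pool $a$ would be the lowest in $\mathcal A$ were its score $\sigma_i$, and let $x_i=0$ otherwise. Then $x_i$ does not depend on the other reports in $K_a$, and $\prod_{i\in K_a}x_i=\one[a=a^*]$. Put
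\[
h_i=\frac{\phi_a}2\prod_{j\in K_a,\,j<i}x_j\prod_{j\in K_a,\,j>i}\Big(x_j-\frac12\Big),
\]
and $h_i=0$ for users outside these pools. The function $h_i$ does not depend on $p_i$. The sum over $K_a$ telescopes to $\phi_a\big(\prod_{j}x_j-\prod_{j}(x_j-\frac12)\big)$, and the last product has absolute value at most $2^{-k}$.
\end{proof}

We now define mechanism Y. For each pool $a$ it computes the following quantities. \emph{All of them depend only on the reports outside $K_a$.}
\begin{itemize}
\item The best schedule $X_a$ in $\mathcal R(N\setminus K_a)$, using Theorem~\ref{thm:range} with accuracy $\eps/2$. Its cost is $V_a$ and its announced times are $t^a_j$.
\item The Clarke charges $\Gamma^a_j=V_a-p_jt^a_j-V(N\setminus(K_a\cup\{j\}))$ for $j\notin K_a$.
\item The least score $\tau_a$ of another pool, and the compensation $D_a=m^{-\gamma}V_a$.
\item For $j\in K_a$, the threshold $\theta_j$ defined by $\kappa w_j\theta_j^\beta=\tau_a$, and the delay $L_j=D_a/\theta_j$.
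\item The speed function $s_a$ obtained from that of $X_a$ by adding $w_j/L_j$ on $[0,L_j]$ for every $j\in K_a$, and its energy $E_a$.
\end{itemize}
Let $b$ be the lowest pool, and let $a(j)$ be the lowest pool that does not contain $j$. The machine runs at speed $s_b$, and user $j$ gets
\[
t_j=t_j^{a(j)}+L_j\one[j\in K_b],\qquad C_j=\Gamma_j^{a(j)}-D_b\one[j\in K_b]+h_j .
\]
The terms $h_j$ are chosen so that their sum approximates
\begin{equation}\label{eq:target}
\big((1+\mu)E_b+|K_b|D_b\big)-\sum_{i\in N}\Gamma_i^{a(i)},
\end{equation}
where $\mu\in[0,1]$ is a number independent of the reports, fixed in the proof. More precisely, apply Lemma~\ref{lem:rebate} to the first term with the family of all pools, and to each term $-\Gamma_i^{a(i)}$ with the family of pools not containing $i$. Let $h_j$ be the sum of the $n+1$ functions obtained for user $j$.

\begin{theorem}\label{thm:det}
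Fix $0<\eps\le1$. Let $n$ be large enough in terms of $\alpha$, and let $3\log_2n\le k\le n^{1/3}$. Mechanism Y is deterministic and strategyproof, and it runs in polynomial time. It is
\[
\big(1+O(n^22^{-k})\big)\text{-budget-balanced}\quad\text{and}\quad\big(1+\eps+O(k^{1+\gamma}n^{-\gamma})\big)\text{-efficient}.
\]
\end{theorem}

Recall that $\gamma>1/2$. For $k=\lceil3\log_2n\rceil$ the two factors are $1+O(1/n)$ and $1+\eps+o(n^{-1/2})$. For $k=\lfloor n^{1/3}\rfloor$ they are $1+2^{-\Omega(n^{1/3})}$ and $1+\eps+o(1)$.

\begin{proof}
The running time follows from Theorem~\ref{thm:range} and Lemma~\ref{lem:rebate}. If $j\notin K_b$ then $a(j)=b$, and if $j\in K_b$ then $t_j\ge L_j$. So the output is a merge of $X_b$ with one-job schedules for the members of $K_b$, and it satisfies~\eqref{eq:feas}.

\emph{Strategyproofness.} Let user $j\in K_c$ have true penalty $p_j^*$, and fix the other reports. His report does not affect $a=a(j)$, $\theta_j$, $D_c$ or $h_j$. His cost is
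\[
\big(p_j^*t_j^a+\Gamma_j^a\big)+\one[c=b]\,D_c\Big(\frac{p_j^*}{\theta_j}-1\Big)+h_j .
\]
Up to a constant, the first term is the social cost of $X_a$, evaluated with $p_j^*$ and the other reports. The true report minimizes it, because the range does not depend on the report.

Consider the second term. If the score of another member of $K_c$ already prevents $c=b$, the term is zero for every report. Otherwise $c=b$ holds for reports below $\theta_j$ and fails for reports above $\theta_j$. So the true report minimizes this term too.

\emph{Energy.} Put $\eta=km^{-\gamma}=O(k^{1+\gamma}n^{-\gamma})$. Since $k\le n^{1/3}$ and $\gamma>1/2$, we have $\eta=O(1)$. Every pool other than $a$ contains a user of score at least $\tau_a$, so Lemma~\ref{lem:add} gives
\begin{equation}\label{eq:tau}
(m-1)\tau_a\le\OPT(N\setminus K_a)\le\min\{V_a,\OPT\}.
\end{equation}
The speed added for $j\in K_a$ therefore has $L^\alpha$ norm
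\[
w_jL_j^{-\beta}=\tau_aD_a^{-\beta}/\kappa=O\big(m^{\gamma\beta-1}V_a^{1-\beta}\big)=O\big(m^{-\gamma}V_a^{1/\alpha}\big).
\]
The energy of $X_a$ is $V_a/\alpha$. By the triangle inequality in $L^\alpha$,
\begin{equation}\label{eq:energy}
V_a/\alpha\le E_a\le(1+O(\eta))V_a/\alpha\qquad\text{for every pool }a .
\end{equation}

\emph{Efficiency.} Let $a$ be the second lowest pool, so that $a(j)=a$ for $j\in K_b$. The social cost is
\[
\Big(\sum_{j\notin K_b}p_jt_j^b+E_b\Big)+\sum_{j\in K_b}p_jL_j+\sum_{j\in K_b}p_jt^a_j .
\]
The first part is at most $(1+O(\eta))V_b$ by~\eqref{eq:energy}. The second is at most $2kD_b=2\eta V_b$, because $p_j\le\theta_j$ on $K_b$. For the third, let $N'=N\setminus(K_a\cup K_b)$. Deleting $K_b$ from $X_a$ leaves a schedule for $N'$, so the third part is at most $V_a-\OPT(N')$. All scores in $K_a\cup K_b$ are at most $\tau_b$. By Lemma~\ref{lem:add} and~\eqref{eq:tau},
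\[
\OPT(N')^\gamma\ge\OPT^\gamma-4k\tau_b^\gamma\ge(1-O(\eta))\OPT^\gamma ,
\]
and hence $\OPT(N')\ge(1-O(\eta))\OPT$. Since $V_a,V_b\le(1+\eps/2)\OPT$, the total is at most $(1+\eps+O(\eta))\OPT$.

\emph{Budget.} For every pool $a$, the quantities $E_a$, $|K_a|D_a$ and $|\Gamma^a_j|$ are $O(\OPT)$. Also $\OPT^\gamma\le V_b^\gamma+2k\tau_b^\gamma=O(V_b^\gamma)$ by Lemma~\ref{lem:add} and~\eqref{eq:tau}, so $\OPT=O(E_b)$ by~\eqref{eq:energy}. By Lemma~\ref{lem:rebate}, the sum $\sum_jh_j$ differs from~\eqref{eq:target} by at most
\[
(n+1)\,m\,2^{-k}\cdot O(\OPT)\le c_0n^22^{-k}E_b .
\]
Here $c_0$ depends only on $\alpha$, and not on $\mu\in[0,1]$. Take $\mu=c_0n^22^{-k}$, which is at most $c_0/n\le1$ for large $n$. Then $|\sum_jC_j-(1+\mu)E_b|\le\mu E_b$, that is, $E_b\le\sum_jC_j\le(1+2\mu)E_b$.
\end{proof}

\subsection{A randomized mechanism}

The idea of letting a random user absorb the imbalance goes back to Green and Laffont~\cite{GL} and Faltings~\cite{Faltings}. Nath and Sandholm~\cite{NS} bound its additive loss for bounded valuations. Our penalties are unbounded, and ignoring the report of even a random user gives an unbounded ratio. Instead we let this user buy extra speed on top of the schedule of the others. Mechanism Z works as follows.
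\begin{enumerate}
\item Draw $i\in N$ uniformly. Compute an optimal schedule for $S=N\setminus\{i\}$. Each $j\in S$ gets its time $t_j$ in this schedule and pays $C_j=\OPT(S)-p_jt_j-\OPT(S\setminus\{j\})$.
\item For $0\le x<y$, let $s_{x,y}$ be the speed function of this schedule, increased by $w_i/(y-x)$ on $[x,y]$. Choose $x,y$ minimizing $p_iy+E(s_{x,y})$.
\item Run the machine at speed $s_{x,y}$, announce $t_i=y$, and charge $C_i=E(s_{x,y})-\sum_{j\ne i}C_j$.
\end{enumerate}
The minimum in step 2 exists, since the objective is continuous and tends to infinity when $y\to\infty$ or $y-x\to0$.

\begin{theorem}\label{thm:rand}
For every $n$ and every draw, mechanism Z is strategyproof and budget-balanced. It is $(1+O(1/n))$-efficient in expectation. If $\alpha\le3$, it is moreover $2$-efficient for every draw.
\end{theorem}

\begin{proof}
The budget is balanced by step 3. A user $j\ne i$ faces the Clarke mechanism for $S$, which is strategyproof. Up to a term that he cannot influence, the cost of user $i$ is the objective of step 2, evaluated with his true penalty. So he too does best by reporting the truth.

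Let $I_i$ be the execution interval of job $i$ in an optimal schedule for $N$, and let $t_i^*$ be its right end. Take $\bar s$ from Lemma~\ref{lem:env}, for this schedule and those used in step 1. In step 2 we may choose $[x,y]=I_i$, on which the added speed is $s_N\le\bar s$. So the social cost for draw $i$ is at most
\[
\OPT(N\setminus\{i\})+p_it_i^*+\int_{I_i}(2\bar s)^\alpha .
\]
The intervals $I_i$ have disjoint interiors. The average over $i$ is therefore at most
\[
\OPT+\frac{\OPT+2^\alpha E(\bar s)}n=\big(1+O(1/n)\big)\OPT .
\]

In step 2 we may also choose the optimal schedule of $\{i\}$, stretched by $2^\beta$. With $(u+v)^\alpha\le2^{\alpha-1}(u^\alpha+v^\alpha)$ and Lemma~\ref{lem:formula}, this bounds the social cost by
\[
\big(\beta+2^{\alpha-1}/\alpha\big)\OPT(N\setminus\{i\})+2^\beta\OPT(\{i\}).
\]
For $1<\alpha\le3$ we have $2^{\alpha-1}\le\alpha+1$, so both coefficients are at most $2$. Lemma~\ref{lem:add} completes the proof.
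\end{proof}

\subsection{Limits of cost sharing mechanisms}

Consider a mechanism that is strategyproof in expectation. From now on $t_i(p)$, $C_i(p)$ and $E(p)$ denote means over its coins, and $\Phi_i(p)=p_it_i(p)+C_i(p)$. We use the standard facts~\cite{Myerson,AT} that $t_i$ is non-increasing in $p_i$ and that
\begin{equation}\label{eq:env}
\Phi_i(p_i',p_{-i})-\Phi_i(p_i,p_{-i})=\int_{p_i}^{p_i'}t_i(\xi,p_{-i})\dd\xi .
\end{equation}

Impossibility results for general valuations, such as those of~\cite{GL,NS}, do not apply directly to the restricted preferences of this game. We construct an instance in which two large jobs are almost tied and all users influence the tie. We then integrate the budget equation against an oscillating function that cancels every term independent of some report. This is a continuous form of the alternating sums used by Walker~\cite{Walker}.

\begin{theorem}\label{thm:lower}
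There is $c>0$, depending only on $\alpha$, such that for all large $n$ there are workloads with the following property. Every mechanism that is strategyproof in expectation has a profile $p$ at which
\[
\sum_ip_it_i+E\ge\Big(1+\frac cn\Big)\OPT\qquad\text{or}\qquad\Big|\sum_iC_i-E\Big|\ge\frac c{\sqrt n}\OPT .
\]
\end{theorem}

Together with Theorem~\ref{thm:rand}, this shows that the best expected ratio of a randomized strategyproof budget-balanced mechanism is $1+\Theta(1/n)$. It also shows that no exactly efficient strategyproof mechanism can have the budget guarantee of Theorem~\ref{thm:det}.

\begin{proof}
\emph{The instance.} Let $f(x)=x^\beta$, $M=\{3,\dots,n-1\}$ and $\Lambda=5/\beta$. Define the workloads and a reference profile $\bar p$ by
\[
\begin{array}{c|cccc}
 i&1&2&i\in M&n\\\hline
\bar p_i&1&2&1/(2|M|)&1/2\\
w_i&f(4)-f(3)&f(4)-f(2)&\Lambda/(2|M|)&\Lambda^2
\end{array}
\]
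We work in the box $\mathcal U=\prod_i[\bar p_i/2,2\bar p_i]$. There the ratio $w_i/p_i$ is at most $2$ for $i\in\{1,2\}$, lies in $[\Lambda/2,2\Lambda]$ for $i\in M$, and is at least $\Lambda^2$ for $i=n$.

We use an exchange argument of the kind studied in~\cite{BDTV}. If job $i$ has suffix sum $Q$ and directly precedes job $j$, then swapping them lowers $F_\pi/\kappa$ by
\[
w_i\big(f(Q)-f(Q-p_j)\big)-w_j\big(f(Q)-f(Q-p_i)\big)\ge Q^{\beta-1}(\beta w_ip_j-w_jp_i).
\]
This is positive when $\beta w_i/p_i>w_j/p_j$. So for $o\in\{1,2\}$, a best order among those with $o$ ahead of $3-o$ is the following: $o$, then $3-o$, then $M$ by non-increasing penalty, then $n$. Let $F_o(p)$ be its cost and $T^o(p)$ its vector of completion times, with ties in $M$ broken by index. Then $\OPT=\min\{F_1,F_2\}$. For any order $\pi$ ending with job $n$, all suffix sums lie in $[1/4,8]$ and the total workload is $O(1)$. Hence $F_\pi$ and its first and second partial derivatives are $O(1)$ on $\mathcal U$.

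Write $P=\sum_{i\ge3}p_i$ and $Q=p_1+p_2+P$. Then
\[
\Delta:=F_1-F_2=\kappa w_1\big(f(Q)-f(p_1+P)\big)-\kappa w_2\big(f(Q)-f(p_2+P)\big)
\]
and $T^1-T^2=\nabla\Delta$. We have $\Delta(\bar p)=0$. Let $g=\nabla\Delta(\bar p)$. Since $f'$ is positive and decreasing, $g_1<0<g_2$. Moreover
\[
g_3=\dots=g_n=\kappa w_1w_2\left(\frac{f'(4)-f'(2)}{f(4)-f(2)}-\frac{f'(4)-f'(3)}{f(4)-f(3)}\right)<0,
\]
because the two quotients are the $f'$-weighted means over $[2,4]$ and $[3,4]$ of the increasing function $f''/f'=(\beta-1)/x$. The numbers $g_1,g_2,g_3$ depend only on $\alpha$.

\emph{A random profile.} Let $\theta>0$ be small in terms of $\alpha$, and let $n$ be large in terms of $\theta$. Constants in $O(\cdot)$ do not depend on $\theta$. Put
\[
\ell=\lceil\sqrt n/\theta\rceil,\qquad u=\theta^4/n,\qquad\delta=\theta^{12}/n,
\]
so that $u\ell^2=O(\theta^2)$. Since $\OPT=O(1)$ on $\mathcal U$, it suffices to derive a contradiction from the assumption that, throughout $\mathcal U$,
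\begin{equation}\label{eq:assume}
\langle p,t\rangle+E\le\OPT+\delta\qquad\text{and}\qquad\Big|\sum_iC_i-E\Big|\le\theta^6/\sqrt n .
\end{equation}
Choose independently $x_1$ uniform on $[-\ell,\ell]$ and $x_2,\dots,x_n$ uniform on $[-\frac12,\frac12]$. We write $\EE$ for expectation over this choice. Set
\[
p_i=\bar p_i+ux_i/g_i,\qquad y=\sum_{i\ge2}x_i,\qquad z=x_1+y,\qquad\rho=u(\ell+|y|).
\]
Then $|p_i-\bar p_i|\le\bar p_i/4$ for all $i$. The variance of $y$ is at most $n/12$, so $\Pr[|y|>\ell/2]\le\theta^2$ and $\EE\rho=O(u\ell)=O(\theta^2/\ell)$. The functions $\Delta$ and $T^2_1$ depend only on $p_1,p_2,P$, which are within $O(\rho)$ of their reference values. Therefore
\begin{equation}\label{eq:lin}
\Delta=uz+O(\rho^2),\qquad\partial_i\Delta=g_i+O(\rho),\qquad T^2_1(p)=T_1^2(\bar p)+O(\rho).
\end{equation}

\emph{Step 1: the order of the two large jobs nearly determines the times.} Let $q(p)$ be the probability that the mechanism puts job $1$ ahead of job $2$, and define $e(p)$ by
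\begin{equation}\label{eq:e}
t=qT^1+(1-q)T^2+e=T^2+q\nabla\Delta+e .
\end{equation}
Evaluate the random schedule chosen at $p$ with other penalties $p+v\in\mathcal U$. This gives $\langle p+v,t\rangle+E\ge qF_1(p+v)+(1-q)F_2(p+v)$. For $v=0$, assumption~\eqref{eq:assume} yields
\begin{equation}\label{eq:q}
q\Delta\le\delta,\qquad-(1-q)\Delta\le\delta .
\end{equation}
For general $v$, since $\OPT\le qF_1(p)+(1-q)F_2(p)$, it yields
\begin{equation}\label{eq:gap}
-\langle v,e\rangle\le\delta+\max_oG_o,\qquad\text{where }G_o=F_o(p)+\langle v,T^o(p)\rangle-F_o(p+v).
\end{equation}
First let $v$ be $\pm\sqrt\delta$ in coordinate $1$ and zero elsewhere. The two orders do not change, so $G_o=O(\delta)$. Hence $|e_1|=O(\sqrt\delta)=O(\rho)$.

Next let $\lambda=\theta^8/\sqrt n$, and let $v_i=-(\lambda/n)\operatorname{sign}(e_i)$ for $i\in M$ and $v_i=0$ otherwise. If the order were kept, $G_o$ would be $O(\lambda^2)$ by Taylor's formula. To this we add the gain from sorting $M$ again by adjacent swaps. The penalties of a swapped pair differ by at most $2\lambda/n$, both before and after the perturbation. Workloads in $M$ are equal and $O(1/n)$, so each swap gains $O(\lambda/n^2)$. A given pair has $|p_i-p_j|\le2\lambda/n$ with probability $O(\lambda/(nu))=O(\lambda/\theta^4)$. Thus $\EE\max_oG_o=O(\lambda^2/\theta^4)$, and~\eqref{eq:gap} gives
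\begin{equation}\label{eq:esmall}
\frac1n\sum_{i\in M}\EE|e_i|=O\Big(\frac\delta\lambda+\frac\lambda{\theta^4}\Big)=O\Big(\frac{\theta^4}{\sqrt n}\Big)=O\Big(\frac{\theta^3}\ell\Big).
\end{equation}

\emph{Step 2: this order switches sharply.} Let $\tilde q$ be $(t_1-T_1^2(\bar p))/g_1$, truncated to $[0,1]$. By~\eqref{eq:lin},~\eqref{eq:e} and the bound on $e_1$, we have $\tilde q=q+O(\rho)$. When $x_1$ increases, $p_1$ decreases, so $t_1$ does not decrease. As $g_1<0$, the function $\tilde q$ is non-increasing in $x_1$.

Fix $x_2,\dots,x_n$ with $|y|\le\ell/2$. Then $z$ ranges over $[y-\ell,y+\ell]$, which contains $\pm\theta$, and $\rho^2=O(u\theta^2)$. At $z=\theta$ we have $\Delta\ge u\theta/2$ by~\eqref{eq:lin}, so $q\le2\theta^7$ by~\eqref{eq:q}. In the same way $1-q\le2\theta^7$ at $z=-\theta$. It follows that
\begin{equation}\label{eq:switch}
\tilde q\le\theta\ \text{ for }z\ge\theta,\qquad\tilde q\ge1-\theta\ \text{ for }z\le-\theta .
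\end{equation}

\emph{Step 3: a sharp switch unbalances the budget.} Let $\chi=\cos2\pi z$, and put
\[
\Psi_1=\frac{\sin2\pi z-\sin2\pi y}{2\pi},\qquad\Psi_i=\frac{\sin2\pi z+\sin2\pi(z-x_i)}{2\pi}\quad(i\ge2).
\]
Then $\partial\Psi_i/\partial x_i=\chi$, and $\Psi_i$ vanishes at both ends of the range of $x_i$. By~\eqref{eq:env} and integration by parts,
\begin{equation}\label{eq:parts}
\EE[\Phi_i\chi]=-\frac u{g_i}\EE[t_i\Psi_i].
\end{equation}
For $i\in\{1,2,n\}$ we have $t_i=O(1)$ by~\eqref{eq:assume}, so~\eqref{eq:parts} is $O(u)$. Likewise $\EE[\OPT\cdot\chi]=O(u)$, because $\OPT$ is $O(1)$-Lipschitz in $p_1$. By~\eqref{eq:assume}, $\sum_i\Phi_i=\OPT+O(\theta^6/\sqrt n)$. For large $n$ we conclude that
\begin{equation}\label{eq:upper}
\sum_{i\in M}\EE[\Phi_i\chi]=O(\theta^6/\sqrt n).
\end{equation}

We now compute this sum from~\eqref{eq:parts}. For $i\in M$ we have $t_i=T^2_i+g_3\tilde q+e_i+O(\rho)$. As a function of $x_1$, $\Psi_i$ is a sinusoid of period $1$ and amplitude at most $1$. Its integral is zero over $[-\ell,\ell]$, and at most $1$ in absolute value over any interval. The function $T_i^2$ varies by $O(u\ell)$ with $x_1$, so $\EE[T_i^2\Psi_i]=O(\theta^2/\ell)$.

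Since $\tilde q$ is monotone and bounded, the second mean value theorem gives $\int\tilde q\,\Psi_i\dd x_1=O(1)$ for every $y$. If $|y|\le\ell/2$, apply that theorem to $\tilde q$ on $z\ge\theta$ and to $1-\tilde q$ on $z\le-\theta$, and bound the integral over $|z|\le\theta$ trivially. By~\eqref{eq:switch}, replacing $\tilde q$ by $\one[z<0]$ changes the integral by $O(\theta)$. Hence
\[
\int_{-\ell}^{\ell}\tilde q\,\Psi_i\dd x_1=\int_{y-\ell}^0\Psi_i\dd z+O(\theta)=-\frac{1+\cos2\pi x_i-\cos2\pi y-\cos2\pi(y-x_i)}{4\pi^2}+O(\theta).
\]
Each of the three cosines has mean zero, and $|y|>\ell/2$ has probability at most $\theta^2$. Therefore $\EE[\tilde q\,\Psi_i]=\big(-1/(8\pi^2)+O(\theta)\big)/\ell$. With~\eqref{eq:esmall} and~\eqref{eq:parts} we obtain
\[
\sum_{i\in M}\EE[\Phi_i\chi]=\frac{|M|u}\ell\Big(\frac1{8\pi^2}+O(\theta)\Big)=\Omega\big(\theta^5/\sqrt n\big).
\]
For small $\theta$ this contradicts~\eqref{eq:upper}.
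\end{proof}

Under mechanisms Y and Z, the users' total cost $\sum_i\Phi_i$, which includes their charges, can be made arbitrarily close to $\OPT$ as $n$ grows. Our last result shows that this requires negative charges. The proof uses Myerson's payment identity as in the study of money burning by Hartline and Roughgarden~\cite{HR}.

\begin{theorem}\label{thm:neg}
There is $c>0$, depending only on $\alpha$, such that the following holds for unit workloads and all large $n$. If a mechanism is strategyproof in expectation, and always has $C_i\ge0$ for all $i$ and $\sum_iC_i\ge E$, then $\sum_i\Phi_i\ge(1+c)\OPT$ at some profile.
\end{theorem}

\begin{proof}
Draw the penalties independently and uniformly from $(0,1)$, and let $T=\EE\sum_i\Phi_i$. Since $\Phi_i\ge0$ everywhere,~\eqref{eq:env} gives $\Phi_i(p)\ge\int_0^{p_i}t_i(\xi,p_{-i})\dd\xi$. Hence $T\ge\EE\sum_i(1-p_i)t_i$. The charges cover the energy, so also $T\ge\EE[\sum_ip_it_i+E]$. For $0\le\mu<1$ these two bounds give
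\[
(1+\mu)T\ge\EE\Big[\sum_i\big(p_i+\mu(1-p_i)\big)t_i+E\Big]\ge\EE\,\OPT_\mu ,
\]
where $\OPT_\mu$ is the optimum for the penalties $p_i+\mu(1-p_i)$.

With unit workloads it is optimal to order the jobs by non-increasing penalty. By Lemma~\ref{lem:formula}, the Glivenko--Cantelli theorem and bounded convergence,
\[
\EE\,\OPT_\mu=\kappa n^{1+\beta}\big(\varphi(\mu)+o(1)\big),\qquad\text{where }\varphi(\mu)=\int_0^1\Big(\mu x+(1-\mu)\frac{x^2}2\Big)^\beta\dd x .
\]
We have $\varphi(0)=2^{-\beta}/(1+2\beta)$. By monotone convergence, the right derivative of $\varphi$ at $0$ is $2^{-\beta}-\beta\varphi(0)=(1+\beta)\varphi(0)$. So $\varphi(\mu)/(1+\mu)>\varphi(0)$ for a small fixed $\mu>0$. Thus $T>(1+c)\EE\,\OPT$ for some $c>0$ and all large $n$.
\end{proof}

It remains open whether a deterministic mechanism can attain the ratio $1+O(1/n)$ of Theorem~\ref{thm:rand} with a balanced budget.

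\begin{thebibliography}{99}

\bibitem{AT}
A.~Archer and \'E.~Tardos.
\newblock Truthful mechanisms for one-parameter agents.
\newblock In {\em Proceedings of FOCS}, pages 482--491, 2001.

\bibitem{BDTV}
N.~Bansal, C.~D\"urr, N.~K. Thang, and \'O.~C. V\'asquez.
\newblock The local--global conjecture for scheduling with non-linear cost.
\newblock {\em Journal of Scheduling}, 20:239--254, 2017.

\bibitem{CK}
C.~Chekuri and S.~Khanna.
\newblock A polynomial time approximation scheme for the multiple knapsack problem.
\newblock {\em SIAM Journal on Computing}, 35(3):713--728, 2005.

\bibitem{Clarke}
E.~H. Clarke.
\newblock Multipart pricing of public goods.
\newblock {\em Public Choice}, 11:17--33, 1971.

\bibitem{DJV}
C.~D\"urr, {\L}.~Je\.z, and \'O.~C. V\'asquez.
\newblock Scheduling under dynamic speed-scaling for minimizing weighted completion time and energy consumption.
\newblock {\em Discrete Applied Mathematics}, 196:20--27, 2015. arXiv:1805.11297.

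\bibitem{Faltings}
B.~Faltings.
\newblock A budget-balanced, incentive-compatible scheme for social choice.
\newblock In {\em Agent-Mediated Electronic Commerce VI}. Springer, 2005.

\bibitem{GL}
J.~R. Green and J.-J. Laffont.
\newblock {\em Incentives in Public Decision-Making}.
\newblock North-Holland, 1979.

\bibitem{Guo}
M.~Guo.
\newblock Asymptotically optimal public project redistribution without bounded precision: a complex-analytic proof.
\newblock arXiv:2610.10995, 2026.

\bibitem{GC}
M.~Guo and V.~Conitzer.
\newblock Worst-case optimal redistribution of VCG payments in multi-unit auctions.
\newblock {\em Games and Economic Behavior}, 67(1):69--98, 2009.

\bibitem{HR}
J.~D. Hartline and T.~Roughgarden.
\newblock Optimal mechanism design and money burning.
\newblock In {\em Proceedings of STOC}, pages 75--84, 2008.

\bibitem{MV}
N.~Megow and J.~Verschae.
\newblock Dual techniques for scheduling on a machine with varying speed.
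\newblock {\em SIAM Journal on Discrete Mathematics}, 32(3):1541--1571, 2018.

\bibitem{Moulin}
H.~Moulin.
\newblock Almost budget-balanced VCG mechanisms to assign multiple objects.
\newblock {\em Journal of Economic Theory}, 144:96--119, 2009.

\bibitem{Myerson}
R.~B. Myerson.
\newblock Optimal auction design.
\newblock {\em Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{NS}
S.~Nath and T.~Sandholm.
\newblock Efficiency and budget balance in general quasi-linear domains.
\newblock arXiv:1610.01443, 2016.

\bibitem{NR}
N.~Nisan and A.~Ronen.
\newblock Computationally feasible VCG mechanisms.
\newblock {\em Journal of Artificial Intelligence Research}, 29:19--47, 2007.

\bibitem{V}
O.~C. V\'asquez.
\newblock Energy in computing systems with speed scaling: optimization and mechanisms design.
\newblock arXiv:1212.6375, 2012.

\bibitem{Walker}
M.~Walker.
\newblock On the nonexistence of a dominant strategy mechanism for making optimal public decisions.
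\newblock {\em Econometrica}, 48(6):1521--1540, 1980.

\end{thebibliography}
\end{document}
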